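\documentclass[11pt]{article}

\usepackage[T1]{fontenc}
\usepackage[margin=1.1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[round]{natbib}

\newtheorem{theorem}{Theorem}
\newtheorem{corollary}{Corollary}
\newtheorem{proposition}{Proposition}
\newtheorem{lemma}{Lemma}
\theoremstyle{definition}
\newtheorem{definition}{Definition}

\newcommand{\calF}{\mathcal{F}^{\mu,L}_n(\ell_2)}
\newcommand{\inprod}[2]{\langle #1,#2\rangle}
\newcommand{\E}{\mathbb{E}}
\DeclareMathOperator*{\argmin}{arg\,min}

\title{A Short Proof of the Lower Bound\\ for the Optimization of Finite Sums}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Agarwal and Bottou proved that a deterministic algorithm needs
$\Omega(n+\sqrt{n(\kappa-1)}\log(1/\epsilon))$ component gradients to minimize
a regularized sum of $n$ smooth convex functions with condition number $\kappa$.
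We give a one-page proof of their theorem that relies on no earlier lower bound.
The terms of one quadratic chain are handed out one at a time, each to a
component that the algorithm has just neglected. The same argument covers every
number of components and of queries, and it halves the exponent in the original
error bound. We then adapt it to obtain the optimal dependence on $n$ for
deterministic algorithms, and the original rate, with its exact constants, for
arbitrary randomized algorithms.
\end{abstract}

\section{Introduction}

Regularized empirical risk minimization asks for the point
\begin{equation}
\label{eq:f}
  x^*_f=\argmin_x f(x),\qquad\text{where}\quad
  f(x)=\frac{\mu}{2}\|x\|^2+\frac1n\sum_{i=1}^n g_i(x)
\end{equation}
and the components $g_i$ are smooth and convex. Incremental methods inspect one
component at a time, so their cost is measured in component gradients.
\citet{AB15} bounded this cost from below for all deterministic algorithms.
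(The restriction to deterministic algorithms is stated in their erratum.) Their
proof places $n$ hard problems in orthogonal subspaces and applies to each of
them a version of the lower bound of \citet{NY83}, which they establish
separately.

This paper shows that the finite-sum theorem is only one pigeonhole step harder
than the case $n=1$, and proves both at once. We use a single copy of the
quadratic of \citet{Nes04}, which is a sum of squared differences that we call
\emph{links}. Any $n-1$ queries miss some component, and the oracle can declare
afterwards that the next link was in that component all along. The algorithm
therefore discovers at most one link per block of $n$ queries. Each link has
weight $1/n$ in the average, and this produces exactly the condition number
$1+(\kappa-1)/n$ of the theorem.

Both the objective and the oracle have close ancestors. \citet{AS15} split the
links of a chain between two machines. \citet{AS17} give each link to one random
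component and obtain the same condition number, and \citet{XLZ19} assign the
links cyclically. These three works restrict how the iterates are formed.
\citet{WS16} treat all deterministic algorithms. They choose each new direction
orthogonal to the past queries \citep[see also][]{CDHS20}, and copy each new
link into the half of the components left unqueried during a round. Our oracle
is a pared-down form of theirs, applied to an objective of the Arjevani--Shamir
type. Our contribution is this combination, together with a schedule that makes
the bound exact and removes the need for estimates and case distinctions.

Section~\ref{sec:setup} states the theorem and compares the available proofs.
Section~\ref{sec:cons} states two further consequences of the method, and
Section~\ref{sec:proof} contains the whole proof of the theorem. The appendix is
needed only for the extension to randomized algorithms.

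\section{Setup and main result}
\label{sec:setup}

We work in the Hilbert space $\ell_2$ of square-summable real sequences. A
function is \emph{$\beta$-smooth} when its gradient is $\beta$-Lipschitz. Fix
$n\ge1$ and $0<\mu\le L$, and write $\kappa=L/\mu$. The model is that of
\citet{AB15}.

\begin{definition}
The class $\calF$ consists of the functions~\eqref{eq:f}, given together with
components $g_1,\dots,g_n:\ell_2\to\mathbb{R}$ that are convex and
$(L-\mu)$-smooth.
\end{definition}

\begin{definition}[Incremental First-order Oracle (IFO)]
The IFO answers a query $(i,x)\in\{1,\dots,n\}\times\ell_2$ with the value
$g_i(x)$ and the gradient $g_i'(x)$.
\end{definition}

\begin{definition}[IFO algorithm]
A deterministic IFO algorithm with $K$ calls issues queries
$(i_0,x_0),\dots,(i_{K-1},x_{K-1})$ and outputs a point $x_K$. Each query, and
the output, is an arbitrary function of the preceding answers.
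\end{definition}

The algorithm may know all the numerical parameters, and its points need not lie
in the span of the gradients it has seen.

\begin{theorem}
\label{thm:main}
For every deterministic IFO algorithm with $K\ge0$ calls and every $\gamma>0$,
some $f\in\calF$ satisfies $\|x^*_f\|=\gamma$ and
\[
  \|x^*_f-x_K\|\;\ge\;\gamma\,q^{\lfloor K/n\rfloor},
  \qquad\text{where}\quad
  q=\frac{\sqrt{1+\frac{\kappa-1}{n}}-1}{\sqrt{1+\frac{\kappa-1}{n}}+1}.
\]
\end{theorem}

Theorem~1 of \citet{AB15} is the same statement with $\gamma q^{2t}$ on the
right, where $t=0$ for $K<n$ and $t=K/n$ otherwise. It follows from
Theorem~\ref{thm:main} because $\lfloor K/n\rfloor\le t\le 2t$ and $q<1$. Their
complexity bound follows too, with explicit constants.

\begin{corollary}
\label{cor:main}
Let $0<\epsilon<1$. If a deterministic IFO algorithm with $K$ calls achieves
$\|x^*_f-x_K\|\le\epsilon\|x^*_f\|$ for all $f\in\calF$, then
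$K\ge\max\{n,\ \frac12\sqrt{n(\kappa-1)}\,\log(1/\epsilon)\}$.
\end{corollary}

\paragraph{Comparison with the original proof:}
Agarwal and Bottou first prove the single-function bound. For this they move the
output into the span of the queries and gradients, using a reflection and a
smallest enclosing ball, and then build a Gram--Schmidt oracle that spends up to
two directions per query. Next they split $\ell_2$ into $n$ subspaces, show that
the IFO decouples into $n$ oracles, and recombine the $n$ errors by Jensen's
inequality. The case $K<n$ needs another construction. Of all this, we keep the
quadratic and the choice of orthogonal directions. The output is treated as one
more query, there is nothing to decouple or recombine, and $K<n$ is simply the
case $\lfloor K/n\rfloor=0$.

\paragraph{Comparison with later proofs:}
The simplest earlier argument we know for unrestricted deterministic algorithms
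is that of \citet[Theorem~4]{WS16}. It uses rounds whose lengths depend on the
algorithm, and a finite chain with special first and last terms whose length is
tuned to the accuracy. It then estimates gaps in function value. Their result
allows proximal queries and has the better order $n\sqrt\kappa$, but it does not
contain the theorem above: it assumes $n\ge2$ and $\kappa>73$, and loses a factor
$\kappa$ inside the logarithm. Our blocks have a fixed length, our links all have
the same form, and the error is read off as the tail of a geometric series.
Proposition~\ref{prop:blocks} shows that the order $n\sqrt\kappa$ survives these
simplifications. The proof of \citet{AS17}, which is designed for second-order
methods, needs a probabilistic analysis of the progress along the chain and a
separate instance for the term $\Omega(n)$. For adaptively chosen indices, it
also needs a direct sum over all assignments of links to components. The
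pigeonhole step replaces all three.

\section{Consequences for deterministic and randomized algorithms}
\label{sec:cons}

Neither result in this section is used to prove Theorem~\ref{thm:main}.

\paragraph{Deterministic algorithms:}
With shorter blocks the algorithm finds links sooner, but each link can be given
to more components. This yields a family of bounds.

\begin{proposition}
\label{prop:blocks}
For each $s\in\{1,\dots,n\}$, Theorem~\ref{thm:main} also holds with the bound
$\gamma\,q_s^{\lfloor K/s\rfloor}$, where
\[
  q_s=\frac{\sqrt{\kappa_s}-1}{\sqrt{\kappa_s}+1}
  \qquad\text{and}\qquad
  \kappa_s=1+\frac{n-s+1}{n}\,(\kappa-1).
\]
In particular, the hypothesis of Corollary~\ref{cor:main} implies
$K\ge\frac{1}{4\sqrt2}\,n\sqrt{\kappa-1}\,\log(1/\epsilon)$.
\end{proposition}

The choice $s=1$ is the Nemirovsky--Yudin bound, and $s=n$ is
Theorem~\ref{thm:main}. The choice $s=\lceil n/2\rceil$ gives the optimal
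dependence on $n$ found by \citet{WS16}.

\paragraph{Randomized algorithms:}
A randomized IFO algorithm chooses its queries and output as measurable
functions of the preceding answers and a random seed. The erratum of
\citet{AB15} anticipates a comparable bound for such algorithms.
\citet[Theorem~8]{WS16} prove one, up to constants and a factor inside the
logarithm, when $\kappa>161n$. A single chain gives the original constants for
every $\kappa>1$.

\begin{theorem}
\label{thm:rand}
Let $\kappa>1$. For every randomized IFO algorithm with $K\ge1$ calls and every
$\gamma>0$, some $f\in\calF$ satisfies $\|x^*_f\|=\gamma$ and
$\E\|x^*_f-x_K\|\ge\gamma\,q^{2K/n}$.
\end{theorem}

For $K\ge n$ this is the inequality of Agarwal and Bottou in expectation. For
$K<n$ it is weaker than their deterministic bound $\gamma$. The proof is in
Appendix~\ref{sec:rand}.

\section{Proof of main result}
\label{sec:proof}

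We describe a family of objectives with explicit minimizers, and then let a
resisting oracle select one of them. Assume $L>\mu$, so that
$0<q<1$.\footnote{If $L=\mu$ the components are affine and $q=0$, with
$q^0=1$. Let one component be $g_i(x)=-n\mu\gamma\inprod{v}{x}$ with $\|v\|=1$
and let the others vanish, so that $x^*_f=\gamma v$. For $K\ge n$ there is
nothing more to prove. For $K<n$, run the algorithm with zero answers, then take
$i$ unqueried and $v\perp x_K$.} The definition of $q$ gives
\begin{equation}
\label{eq:q}
  \frac{(1-q)^2}{q}=\frac{4n}{\kappa-1}=\frac{4n\mu}{L-\mu}.
\end{equation}

\subsection{Construction of a chain objective}
\label{sec:chain}

Choose $\rho>0$ with $\sum_{j\ge1}\rho^2q^{2j}=\gamma^2$. Given orthonormal
vectors $v_1,v_2,\dots$ and indices $c_1,c_2,\ldots\in\{1,\dots,n\}$, write
$y_0=\rho$ and $y_j=\inprod{v_j}{x}$ for $j\ge1$. Define the links and the
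components by
\begin{equation}
\label{eq:links}
  h_j(x)=\frac{L-\mu}{8}\,(y_{j-1}-y_j)^2\quad(j\ge1),
  \qquad\qquad g_i=\sum_{j\,:\,c_j=i}h_j .
\end{equation}
The sums converge by Bessel's inequality, and each $g_i$ is a convex quadratic.
With $u_0=0$ and $u_j=\inprod{v_j}{u}$, its second derivative in a direction $u$
is at most
\[
  \frac{L-\mu}{4}\sum_{j\ge1}(u_{j-1}-u_j)^2
  \;\le\;\frac{L-\mu}{2}\sum_{j\ge1}(u_{j-1}^2+u_j^2)
  \;\le\;(L-\mu)\|u\|^2 .
\]
Hence $f\in\calF$. Every link occurs in exactly one component, so
\[
  f'(x)=\mu x-\frac{L-\mu}{4n}\sum_{j\ge1}(y_{j-1}-2y_j+y_{j+1})\,v_j .
\]
At $x=\sum_{j\ge1}\rho q^jv_j$ we have $y_j=\rho q^j$ for all $j\ge0$. The
parenthesis then equals $y_j(1-q)^2/q$, and \eqref{eq:q} gives $f'(x)=0$.
Therefore, whatever the $v_j$ and $c_j$ are,
\begin{equation}
\label{eq:min}
  x^*_f=\sum_{j\ge1}\rho q^jv_j\qquad\text{and}\qquad\|x^*_f\|=\gamma .
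\end{equation}

\subsection{Construction of a resisting oracle}
\label{sec:oracle}

Let the algorithm, once it has produced $x_K$, repeat the query $(1,x_K)$
forever. Cut its queries into consecutive blocks of $n$, numbered from $1$. The
oracle starts with $g_1=\dots=g_n=0$, always answers with the current
components, and updates them once per block.

\begin{quote}
\emph{After reading the last query of block $j$, and before answering it, pick a
unit vector $v_j$ orthogonal to $v_1,\dots,v_{j-1}$ and to all the points of
blocks $1,\dots,j$. Pick an index $c_j$ not used by the first $n-1$ queries of
block $j$. Add $h_j$ to $g_{c_j}$.}
\end{quote}

The vector exists because $\ell_2$ has infinite dimension, and the index exists
because $n-1<n$. Let $f$ be the objective~\eqref{eq:links} defined by the
resulting sequences $(v_j)$ and $(c_j)$.

\subsection{Proof of Theorem~\ref{thm:main}}

Every answer is correct for $f$. Indeed, take a query $(i,x)$ in block $j$, and
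consider the links not yet added when it is answered. If $h_j$ is one of them,
the query is among the first $n-1$ of its block, so $c_j\ne i$ and $h_j$ is not
part of $g_i$. The others are the links $h_l$ with $l>j$. These vanish at $x$
together with their gradients, because $x$ is orthogonal to $v_{l-1}$ and $v_l$.

The algorithm is deterministic, so it outputs the same $x_K$ when run on $f$.
This point lies in block $m+1$, where $m=\lfloor K/n\rfloor$, and is therefore
orthogonal to every $v_j$ with $j>m$. By \eqref{eq:min},
\[
  \|x^*_f-x_K\|^2\;\ge\;\sum_{j>m}\inprod{v_j}{x^*_f-x_K}^2
  \;=\;\sum_{j>m}\rho^2q^{2j}\;=\;\gamma^2q^{2m}.
\]
This proves the theorem.\qed

\subsection{Proofs of Corollary~\ref{cor:main} and Proposition~\ref{prop:blocks}}

\begin{proof}[Proof of Corollary~\ref{cor:main}]
Theorem~\ref{thm:main} gives $q^m\le\epsilon<1$ for $m=\lfloor K/n\rfloor$, so
$m\ge1$ and $K\ge n$. For $\kappa>1$, the inequality $z\le2\sinh(z/2)$ at
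$z=\log(1/q)$ and \eqref{eq:q} give
\begin{equation}
\label{eq:log}
  \log\frac1q\;\le\;\frac{1-q}{\sqrt q}\;=\;2\sqrt{\frac{n}{\kappa-1}} .
\end{equation}
Thus $K\ge nm\ge n\log(1/\epsilon)/\log(1/q)
\ge\frac12\sqrt{n(\kappa-1)}\,\log(1/\epsilon)$.
\end{proof}

\begin{proof}[Proof of Proposition~\ref{prop:blocks}]
For $\kappa=1$ the claim follows from Theorem~\ref{thm:main}. Otherwise use
blocks of $s$ queries, and add $h_j$ to exactly $n-s+1$ components not used by
the first $s-1$ queries of block $j$. Each component is still a sum of distinct
links, so $f\in\calF$, and the answers are correct for the same reason as
before. Each link now has weight $(n-s+1)/n$ in $f$ instead of $1/n$, which
replaces $q$ by $q_s$ throughout. Finally, for $s=\lceil n/2\rceil$ we have
$\kappa_s-1\ge(\kappa-1)/2$. As in \eqref{eq:log},
$\log(1/q_s)\le2/\sqrt{\kappa_s-1}$, and so
$K\ge\frac s2\sqrt{\kappa_s-1}\,\log(1/\epsilon)
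\ge\frac{1}{4\sqrt2}\,n\sqrt{\kappa-1}\,\log(1/\epsilon)$.
\end{proof}

\section{Discussion}

The proof explains both terms of the complexity bound by one mechanism. A link
costs $n$ queries. One link is needed to make any progress, and on the order of
$\sqrt{(\kappa-1)/n}\,\log(1/\epsilon)$ links are needed to reach accuracy
$\epsilon$.

Two details of the schedule keep the argument short. The oracle commits to a
link between the last query of a block and its answer. This allows blocks of
length $n$ rather than $n-1$, so that $n=1$ needs no separate treatment. The
interaction also never stops, so the chain has no last link and the output needs
no separate treatment.

The argument leaves two questions unanswered.
\begin{enumerate}
\item What is the exact minimax error of deterministic IFO algorithms after $K$
  calls? Proposition~\ref{prop:blocks} gives one bound for each block length,
  and we do not claim that the best of them is sharp.
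\item Does Theorem~\ref{thm:rand} hold with the same constants for quadratic
  components? Those in our proof are only piecewise quadratic.
\end{enumerate}

\appendix

\section{Extension to randomized algorithms}
\label{sec:rand}

Against a randomized algorithm, the oracle can predict neither the indices nor
the points. We therefore draw the $c_j$ at random, following \citet{AS17}.
Randomly placed links also appear, for other function classes, in
\citet{Zhou26} and in \citet{RFGS26}, who combine them with hidden coordinates.
We also make the links flat near zero, a device of \citet{WS16}, so that
approximate orthogonality is enough. In $\ell_2$ this requires no concentration
inequality and no bound on the queries, because the coordinates of any vector
tend to zero.

\subsection{Construction of a flattened chain}

Fix $p$ with $q^{(n+1)/n}<p<q$, and then $\eta\in(0,1)$ so small that
\begin{equation}
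\label{eq:slack}
  (1-\eta)\bigl(p^{2K/(n+1)}-\eta\bigr)>q^{2K/n}.
\end{equation}
Let $a_j=a_0p^j$, where $a_0>0$ is chosen so that $\sum_{j\ge1}a_j^2=\gamma^2$,
and set
\[
  \theta=\frac{(1-q)^2}{q}\cdot\frac{p}{(1-p)^2}\in(0,1),
  \qquad \delta_j=(1-\theta)(a_{j-1}-a_j)\quad(j\ge1).
\]
The $\delta_j$ are positive and decrease geometrically. Write $x[N]$ for the
$N$th coordinate of $x$. Given positions $N_1<N_2<\cdots$ and indices $c_j$, put
$y_0=a_0$ and $y_j=x[N_j]$, and replace \eqref{eq:links} by
\[
  h_j(x)=\frac{L-\mu}{8}\,(y_{j-1}-y_j-\delta_j)_+^2,
  \qquad\qquad g_i=\sum_{j\,:\,c_j=i}h_j ,
\]
where $z_+=\max(z,0)$.

\begin{lemma}
\label{lem:flat}
The resulting $f$ belongs to $\calF$. Its minimizer has $x^*_f[N_j]=a_j$ for
$j\ge1$ and no other nonzero coordinate, so $\|x^*_f\|=\gamma$.
\end{lemma}

\begin{proof}
The map $x\mapsto(y_{j-1}-y_j-\delta_j)_{j\ge1}$ from $\ell_2$ to $\ell_2$ is
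affine and $2$-Lipschitz. The function
$z\mapsto\frac{L-\mu}{8}\sum_{j:c_j=i}(z[j])_+^2$ is convex and
$\frac{L-\mu}{4}$-smooth. Their composition $g_i$ is thus convex and
$(L-\mu)$-smooth. At the stated point,
$y_{j-1}-y_j-\delta_j=\theta(a_{j-1}-a_j)>0$ for all $j$. Coordinate $N_j$ of
$f'$ therefore equals
\[
  \mu a_j-\frac{L-\mu}{4n}\,\theta\,(a_{j-1}-2a_j+a_{j+1})
  =a_j\Bigl(\mu-\frac{L-\mu}{4n}\cdot\frac{(1-q)^2}{q}\Bigr)=0
\]
by \eqref{eq:q}. The other coordinates of $f'$ vanish as well.
\end{proof}

\subsection{Construction of a simulated run}

Draw the $c_j$ uniformly from $\{1,\dots,n\}$, independently of each other and of
the seed. The simulated oracle keeps a count $m_k$ of released links, with
$m_0=0$. On the query $(i_k,x_k)$ it sets $m_{k+1}=m_k+1$ if $i_k=c_{m_k+1}$,
and $m_{k+1}=m_k$ otherwise. It then answers using only those links $h_j$ of
$g_{i_k}$ that have $j\le m_{k+1}$. In the next two lemmas, $x_k$ and $m_k$ refer
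to this run.

\begin{lemma}
\label{lem:count}
For any fixed positions $N_j$, we have $\E\,m_K\le2K/(n+1)$.
\end{lemma}

\begin{proof}
Let $R_k=\{i_l: l<k,\ m_l=m_k\}$ be the set of indices already tried in vain for
the next link, and let $r=|R_k|\le n-1$. Condition on the seed, on
$m_0,\dots,m_k$ and on $c_1,\dots,c_{m_k}$. These data determine the first $k$
answers, hence $i_k$ and $R_k$. The only constraint they place on $c_{m_k+1}$ is
that it lies outside $R_k$, so it is uniform on the other $n-r$ indices.
Consider the potential $m_k+|R_k|/(n+1)$, which starts at zero. If $i_k\in R_k$,
it does not change. Otherwise its expected increase is
\[
  \frac{1}{n-r}\Bigl(1-\frac{r}{n+1}\Bigr)
  +\frac{n-r-1}{n-r}\cdot\frac{1}{n+1}=\frac{2}{n+1}.
\]
Summing over the $K$ queries proves the claim.
\end{proof}

\begin{lemma}
\label{lem:hide}
There are nonrandom positions $N_j$ and an event $G$ of probability at least
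$1-\eta$ on which all simulated answers are correct for $f$ and
$\|x^*_f-x_K\|\ge(1-\eta)\gamma\,p^{m_K}$.
\end{lemma}

\begin{proof}
Let $\tau_j=\min(\delta_{j+1}/2,\ \eta a_j)$. We choose the positions in order.
Until link $j$ is released, the run does not involve $N_j,N_{j+1},\dots$. The
$K+1$ random vectors $x_k\mathbf{1}\{m_k<j\}$, $0\le k\le K$, are therefore
defined as soon as $N_1,\dots,N_{j-1}$ are fixed. Their $N$th coordinates tend
to zero as $N\to\infty$ for every outcome, hence in probability. Choose $N_j$,
larger than the earlier positions, such that with probability at least
$1-\eta2^{-j}$ all their $N_j$th coordinates have absolute value at most
$\tau_j$. By a union bound, the event
\[
  G=\bigl\{\,|x_k[N_j]|\le\tau_j\ \text{ for all }k\le K\text{ and }j>m_k\,\bigr\}
\]
has probability at least $1-\eta$.

The answer to query $k$ includes every link $h_j$ of $g_{i_k}$ with
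$j\le m_k+1$. On $G$, each $j\ge m_k+2$ satisfies
$y_{j-1}-y_j\le\tau_{j-1}+\tau_j\le\delta_j$ at $x_k$, so $h_j$ and its gradient
vanish there. The answer is thus correct. Also on $G$, Lemma~\ref{lem:flat}
gives
\[
  \|x^*_f-x_K\|^2\ge\sum_{j>m_K}(1-\eta)^2a_j^2=(1-\eta)^2\gamma^2p^{2m_K}.
  \qedhere
\]
\end{proof}

\subsection{Proof of Theorem~\ref{thm:rand}}

Use the positions of Lemma~\ref{lem:hide}. On $G$, the true run on $f$ coincides
with the simulated run. The error of the true run, averaged over the seed and
the $c_j$, is therefore at least
\[
  (1-\eta)\gamma\,\E\bigl[p^{m_K}\mathbf{1}_G\bigr]
  \;\ge\;(1-\eta)\gamma\bigl(\E\,p^{m_K}-\eta\bigr)
  \;\ge\;(1-\eta)\gamma\bigl(p^{2K/(n+1)}-\eta\bigr)
  \;>\;\gamma\,q^{2K/n},
\]
by Jensen's inequality, Lemma~\ref{lem:count} and \eqref{eq:slack}. Hence, for
some fixed sequence $(c_j)$, the error averaged over the seed alone is at least
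$\gamma q^{2K/n}$. By Lemma~\ref{lem:flat}, the corresponding $f$ lies in $\calF$
and has $\|x^*_f\|=\gamma$.\qed

\end{document}
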